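\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cL}{{\cal L}}

\begin{document}
\title{Tight Bounds for Counting the Defectives\\ up to an Additive Error\\ in Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many adaptive group tests are saved when the number of defectives is needed only up to an additive error. Let $1\le w\le d\le n/8$ and $0<\delta\le 1/3$. The worst-case number of tests needed to tell $d$ defectives from $d+w$ among $n$ items, with error probability $\delta$, is
$$d\log_2\min\left\{\frac nd,\ 1+\frac dw\left(\delta^{-1/w}-1\right)\right\},$$
both up to an additive $O(d)$ and up to a constant factor. For constant $\delta$, $w\le\sqrt d$ and $n\ge d^2$ this is $d\log_2(d/w^2)\pm O(d)$, whereas the earlier lower bound for this range was $\Omega(d)$. The proof shows that every algorithm with $T$ tests typically leaves $\Omega(n2^{-T/d})$ items that may all be defective, in a subcube on which its answers are constant. For independent defectives with mean $d$, $T\le d\log_2 d$ and large enough $n$, this also gives the optimal mean squared error, $\Theta(d2^{-T/d})$, and the optimal probability of an exact count, $\Theta(\sqrt{2^{T/d}/d})$.
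\end{abstract}

\section{Introduction}

In group testing, an unknown subset $I$ of $n$ items is {\it defective}. A {\it test}, or {\it query}, is a set of items, and its answer says whether the set meets $I$. The model goes back to Dorfman's work on blood screening~\cite{D43}; see~\cite{AJS19} for a survey. All our algorithms are {\it adaptive}: each query may be chosen after the earlier answers are seen.

Many applications, such as the estimation of infection rates~\cite{CS90,T62}, ask only for the number $d=|I|$. Two versions of this task have received most of the attention. Exact counting can be done with about $d\log d$ queries. Estimation within a factor $1+\epsilon$ can be done with about $1/\epsilon^2$ queries once the order of magnitude of $d$ is known, so an additive error of $\sqrt d$ costs $O(d)$.

This paper determines the cost of every accuracy between these two, at every confidence level. The answer is that each additional query per defective divides the squared error by two, and that no algorithm does better. In particular, the method that Bshouty et al.~\cite{BHZ20} use for exact counting, which is to hash the items into bins and find the bins that contain a defective, is optimal up to $O(d)$ queries throughout the range.

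\subsection{Previous and New Results}

Let $\delta$ be the error probability. Logarithms are to base $2$, and $L=\ln(1/\delta)$.

Cheng~\cite{Cheng11} gave a randomized algorithm for exact counting whose number of queries does not depend on $n$. Bshouty et al.~\cite{BHZ20} improved its leading constant and obtained $d\log(d/\delta)+O(d+\log d\log(1/\delta))$. For large $n$, they proved the lower bound $d\log(1/(2d\delta))-1$ for telling $d$ from $d+1$, and $(1-o(1))d\log(1/(2\delta))$ for exact counting. Sa\u{g}lam~\cite{S18} proved an $\Omega(d\log(d/\delta))$ bound for parity decision trees when $n>d^2/\delta$. Group tests can be simulated by random parities with constant overhead (see~\cite{HR24}), so his result gives the order of magnitude for exact counting, with an unspecified constant.

For estimation within a factor $1+\epsilon$, the expected number of queries is at most $O(\log\log d+L/\epsilon^2)$~\cite{FJOPS16,BBH18}. The lower bound in~\cite{BBH18} has $L/\epsilon$ in place of $L/\epsilon^2$, and that paper asks which is correct.

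The closest work on additive error is by Ambainis, Belovs, Regev and de Wolf~\cite{ABRW16}, who study the problem of telling $d$ defectives from $d+w$. For constant $\delta$, $w\le d$ and large $n$, they place its randomized complexity between $\Omega(\min\{d,(d/w)^2\})$ and $O(\min\{d\log d,(d/w)^2\})$. The lower bound for $w=1$ is due to Garc\'{\i}a-Soriano~\cite{G12}. For $w\le\sqrt d$ these bounds are $\Omega(d)$ and $O(d\log d)$, and neither depends on $w$.

Our main result determines this complexity. Put
\begin{equation}\label{defB}
\Phi=\frac dw\left(\delta^{-1/w}-1\right),\qquad B=\log\min\left\{\frac nd,\ 1+\Phi\right\}.
\end{equation}
For $1\le w\le d\le n/8$ and $0<\delta\le1/3$, we prove that the worst-case number of queries is $dB\pm O(d)$ and also $\Theta(dB)$, with absolute constants. When $n\ge d(1+\Phi)$, there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
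\begin{tabular}{|c|c|}
\hline
Gap & Number of queries\\
\hline
$w\le L$ & \ $d\log(d/w)+(d/w)\log(1/\delta)\pm O(d)$\ \ \\
\ $L\le w\le\sqrt{dL}$\ \ & $d\log(dL/w^2)\pm O(d)$\\
$w\ge\sqrt{dL}$ & $\Theta(d^2L/w^2)$\\
\hline
\end{tabular}
\end{center}
For example, if $\delta$ is constant and $n\ge d^2$, then a gap of $d^\beta$ with $\beta<1/2$ costs $(1-2\beta)d\log d\pm O(d)$ queries. The endpoint $w=1$ shows that the leading term of~\cite{BHZ20} is optimal for $n\ge d^2/\delta$. The last row, which is the easiest, gives the $\Omega(L/\epsilon^2)$ bound asked for in~\cite{BBH18} when $d\ge L/\epsilon^2$, $n\ge 8d$, $\epsilon\le 1/2$ and $\delta\le1/4$.

The upper bound does not require knowledge of $d$. We give one algorithm that outputs at most $w$ consecutive integers, one of which is $|I|$ with probability at least $1-\delta$. It asks at most $d\log(1+\Phi)+O(d)$ queries whenever $d=|I|\ge w$.

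The lower bound follows from a statement about arbitrary algorithms (Theorem~\ref{cells}). After $T$ queries, one can reveal further information so that the remaining possibilities for $I$ are exactly the sets with $S\subseteq I\subseteq R$, where typically $|R|=\Omega(n2^{-T/d})$. The defectives in $R\setminus S$ stay hidden from the algorithm.

In the Appendix we apply this to items that are defective independently with probability $d/n$. Suppose that $T\le d\log d$ and that $n$ is at least a large constant times $d2^{T/d}$, and put $\lambda=d2^{-T/d}$. Then the least mean squared error in $|I|$ is $\Theta(\lambda)$, and the best probability of counting exactly is $\Theta(\lambda^{-1/2})$. As $\lambda\to\infty$, the best advantage in guessing the parity of $|I|$ is $e^{-\Theta(\lambda)}$. Thus, with $\alpha d\log d$ queries and fixed $\alpha<1$, an exact count succeeds with probability only $\Theta(d^{-(1-\alpha)/2})$.

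Several ingredients have precedents. The encoding in Theorem~\ref{cells} is in the style of Razborov's proof of the switching lemma~\cite{R95} and of the Kleitman--Winston method~\cite{KW82}. Comparing three input weights, as in Lemma~\ref{ratio}, is also the strategy of~\cite{S18}. Our algorithm refines the hashing of~\cite{BHZ20}, and its estimator is that of linear counting~\cite{WVT90}.

\section{Definitions and Preliminary Results}

This section fixes the notation and collects the tools used later.

\subsection{Notations and Definitions}

The items are $[n]=\{1,\ldots,n\}$. A query $Q$ is {\it positive} if $Q\cap I\ne\emptyset$ and {\it negative} otherwise. The {\it transcript} of a deterministic algorithm on $I$ is its sequence of answers. The transcript determines the queries and the output.

A {\it $j$-set} is a subset of $[n]$ of size $j$, and $\mu_j$ is the uniform distribution on $j$-sets. We put $\mu_j=0$ for $j<0$. For $S\subseteq R\subseteq[n]$, the {\it cell} $[S,R]$ is the subcube $\{I: S\subseteq I\subseteq R\}$. The quantities $\Phi$ and $B$ are those of~(\ref{defB}). All constants in asymptotic notation are absolute.

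\subsection{Types of Algorithms}

We use two kinds of randomized algorithms.
\begin{enumerate}
\item A {\it $(w,\delta)$-counter} outputs a set of at most $w$ consecutive integers. For every $I$, this set contains $|I|$ with probability at least $1-\delta$. The case $w=1$ is exact counting.
\item A {\it $(d,w,\delta)$-distinguisher} accepts every $d$-set with probability at least $2/3$, and accepts every $(d+w)$-set with probability at most $\delta$. It is {\it two-sided} if it accepts every $d$-set with probability at least $1-\delta$. Its {\it cost} is the largest number of queries it can ask on a $d$-set.
\end{enumerate}
A distinguisher of cost $T$ may be assumed to ask at most $T$ queries on every input, since it can reject instead of asking more. For $\delta\le1/3$, a counter gives a two-sided distinguisher for every $d$: accept if the output contains $d$. We prove lower bounds for all distinguishers and upper bounds for two-sided ones.

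\subsection{Preliminary Results}

For real $0<a\le N$, the number of subsets of $[N]$ of size at most $a$ is
\begin{equation}\label{binsum}
\sum_{i\le a}\binom Ni\le (eN/a)^a.
\end{equation}
We use the next two results without proof.

\begin{lemma}\label{find}{\rm\cite{CDZ15,ST05}}
There are a constant $c_1\ge2$ and a deterministic algorithm {\bf Find-Defectives} that finds the defectives among $M$ items without knowing their number. For every real $1\le k\le M$, it asks at most $k\log(M/k)+c_1k$ queries if there are at most $k$ defectives.
\end{lemma}

\begin{lemma}\label{freedman}{\rm\cite{F75}}
Let $Y_0,\ldots,Y_d$ be a martingale whose increments have absolute value at most $1$ and whose conditional variances always sum to at most $V$. Then, for $a>0$,
$$\Pr[|Y_d-Y_0|\ge a]\le 2\exp\left(-\frac{a^2}{2V+2a/3}\right).$$
\end{lemma}

The following lemma says that a cell with a large top set is poor evidence for $d$ against $d+w$.

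\begin{lemma}\label{ratio}
Let $1\le w\le d\le n/8$, and partition $2^{[n]}$ into cells. Apart from exceptional cells of total $\mu_d$-measure at most $1/20$, every cell $C=[S,R]$ with $|R|\ge3d$ satisfies
$$\mu_{d+w}(C)\ge 0.88\left(1+\frac{104w}{\Lambda}\right)^{-w}\mu_d(C),\qquad\mbox{where }\Lambda=\frac{d(|R|-d)}{n-d}.$$
\end{lemma}
\begin{proof}
Put $s=25w$, and call $C$ exceptional if $\mu_{d-s}(C)>20\mu_d(C)$. The cells are disjoint, so the exceptional ones have total $\mu_d$-measure at most $1/20$.

Let $C$ be non-exceptional, with $\mu_d(C)>0$ and $|R|\ge3d$. Put $h=d-|S|\ge0$ and $m=|R|-d$. Then $m\ge2w$, $m\ge\Lambda$ and $\mu_j(C)=\binom{h+m}{j-|S|}/\binom nj$.

If $h>s$, then for $1\le i\le s$,
$$\frac{\mu_{d-i}(C)}{\mu_{d-i+1}(C)}=\frac{h-i+1}{m+i}\cdot\frac{n-d+i}{d-i+1}\ge\frac{(h-s)(n-d)}{(m+s)d}\ge\frac{h-s}{\Lambda+s}.$$
The product of these ratios is at most $20$, so $h\le s+20^{1/s}(\Lambda+s)$. This also holds if $h\le s$. Hence $h+w\le20^{1/s}(\Lambda+51w)$.

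In the other direction, for $1\le i\le w$,
$$\frac{\mu_{d+i-1}(C)}{\mu_{d+i}(C)}=\frac{h+i}{m-i+1}\cdot\frac{n-d-i+1}{d+i}\le\frac{h+w}{\Lambda(1-w/m)}.$$
Since $2w/m\le\min\{1,2w/\Lambda\}$, the right side is at most
$$20^{1/s}\left(1+\frac{51w}\Lambda\right)\left(1+\frac{2w}m\right)\le20^{1/s}\left(1+\frac{104w}\Lambda\right).$$
Multiply over $i$ and use $20^{-1/25}>0.88$.\qed
\end{proof}

\section{Lower Bounds}

We first show that the information obtained by any algorithm can be refined into cells with large top sets. We then deduce the bound for distinguishers.

\begin{theorem}\label{cells}
Let $A$ be a deterministic adaptive algorithm that asks at most $T$ queries on every $I\subseteq[n]$. There is a random partition of $2^{[n]}$ into cells with the following properties. All sets in a cell have the same transcript. For every $1\le d\le n$, the cell $[S,R]$ that contains an independent $I\sim\mu_d$ satisfies
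$$\Pr\left[|R|\le 2^{-38}\,n\,2^{-T/d}\right]\le 32^{-d}.$$
\end{theorem}

The idea is to reveal defectives that explain the positive answers. Naming the queries at which a new defective is revealed could take $d\log(T/d)$ bits, which is too much. We therefore go through the queries in random order, and show that $O(d)$ bits then suffice.

\begin{proof}
For $T=0$, take a single cell. Otherwise, add empty queries so that $A$ always asks exactly $T$. Let $\sigma=(\sigma_1,\sigma_2,\ldots)$ be independent uniform elements of $[T]$. Almost surely every index occurs in $\sigma$, and we assume that it does.

\medskip\noindent{\it The partition.}
Let $Q_1,\ldots,Q_T$ be the queries asked on $I$, and let $U$ be the set of items that are in no negative query. Start with $S=\emptyset$, and for $t=1,2,\ldots$ do the following:
\begin{quote}
if $Q_{\sigma_t}$ is positive and disjoint from $S$, add $\min(Q_{\sigma_t}\cap I)$ to $S$.
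\end{quote}
A step that adds an item is a {\it discovery}, and the item is a {\it witness}. Let $j_1,\ldots,j_K$ be the indices $\sigma_t$ of the discoveries, in order, and let $x_1,\ldots,x_K$ be the witnesses. Note that $K\le|I|$. Define
$$J(I)=\{j_1,\ldots,j_K\},\qquad S(I)=\{x_1,\ldots,x_K\},$$
$$R(I)=U\setminus\bigcup_{i=1}^K\{y\in Q_{j_i}:y<x_i\}.$$
Then $S(I)\subseteq I\subseteq R(I)$.

Take any $I'\in[S(I),R(I)]$. Every positive query meets $S(I)$ and every negative query misses $R(I)$. By induction on the queries, $I'$ has the same transcript as $I$. Also $\min(Q_{j_i}\cap I')=x_i$ for all $i$, so the process runs identically on $I'$ and gives the same cell. Thus, for each $\sigma$, the cells $[S(I),R(I)]$ form a partition.

Now fix $d$, and put $r=T/d$ and $u=\lfloor2^{-38}n2^{-r}\rfloor$. Call a $d$-set {\it narrow} if $|R(I)|\le u$. There are no narrow sets if $u<d$, so assume $d\le u\le n/2$.

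\begin{claim}
Fix $\sigma$, a transcript $\pi$, a set $J\subseteq[T]$ and a set $F$ of $d-k$ items. At most $2^d\binom uk$ narrow $d$-sets $I\supseteq F$ have transcript $\pi$ and $J(I)=J$.
\end{claim}
We prove the claim at the end. Apply it with $F=\emptyset$ and sum over the transcripts. For each $\sigma$ and each family $\cJ$ of subsets of $[T]$, we get
\begin{equation}\label{family}
\mu_d\left(I\mbox{ is narrow and }J(I)\in\cJ\right)\le 2^T|\cJ|\,2^d(u/n)^d\le2^{-37d}|\cJ|.
\end{equation}
If $r\le2^{12}$, let $\cJ$ consist of all sets of size at most $d$. Then $|\cJ|\le2^{14d}$ by~(\ref{binsum}), and we are done. From now on $r>2^{12}$.

Put $\kappa=d/\sqrt r$ and $\phi_k=k^2/(16d^2)$. Call a $d$-set $I$ {\it predictable} if there is $F\subseteq I$ with $k=d-|F|>\kappa$ such that fewer than $\phi_kT$ of the queries asked on $I$ are positive and disjoint from $F$. This property does not depend on $\sigma$.

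\medskip\noindent{\it Predictable sets are rarely narrow.}
Fix $\sigma$ and $k>\kappa$. Let $E\subseteq[T]$ be the set of indices of the positive queries that are disjoint from $F$. The pair $(F,E)$ determines the transcript, because the $j$th answer is positive exactly when $Q_j$ meets $F$ or $j\in E$. There are $\binom n{d-k}$ choices of $F$. By~(\ref{binsum}), the number of choices of $E$ is at most
$$(e/\phi_k)^{\phi_kT}\le2^{rk/2},$$
where we used $x\log(16e/x^2)\le8$ for $x=k/d\in(0,1]$. There are at most $(er)^d$ choices of $J(I)$. Moreover,
$$\frac{\binom n{d-k}\binom uk}{\binom nd}=\frac{\binom dk\binom uk}{\binom{n-d+k}k}\le2^d\left(\frac{2u}n\right)^k\le2^{d-rk}.$$
By the claim, the $\mu_d$-measure of the sets that are predictable and narrow is at most
\begin{equation}\label{pred}
\sum_{\kappa<k\le d}(4er)^d\,2^{-rk/2}\le\left(8er\,2^{-\sqrt r/2}\right)^d\le2^{-7d}.
\end{equation}

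\medskip\noindent{\it The other sets have quick discoveries.}
Fix a $d$-set $I$ that is not predictable, and let $\sigma$ be random. Put $\ell=d-\lfloor\kappa\rfloor$. Let $i\le\ell$, and suppose that $i-1$ discoveries have been made. Then $|I\setminus S|=d-i+1>\kappa$, so at least $\phi_{d-i+1}T$ positive queries are disjoint from $S$. Hence the $i$th discovery takes place. Given the past, the number $g_i\ge1$ of further steps that it takes is geometric with mean at most $1/\phi_{d-i+1}$. Therefore
$$\E_\sigma\left[\prod_{i=1}^\ell g_i\right]\le\prod_{k=1}^d\frac{16d^2}{k^2}\le(16e^2)^d\le2^{7d}.$$
By Markov's inequality, $\prod_i g_i\le2^{14d}$ except with probability $2^{-7d}$.

The number of sequences of $\ell$ positive integers with product at most $2^{14d}$ is at most
$$2^{28d}\sum_{g_1,\ldots,g_\ell\ge1}\ \prod_ig_i^{-2}\le2^{29d}.$$
Given $\sigma$, such a sequence determines $j_1,\ldots,j_\ell$. The rest of $J(I)$ has size at most $\kappa$. By~(\ref{binsum}), it can be chosen in at most $(er^{3/2})^{d/\sqrt r}\le2^d$ ways. So whenever $\prod_ig_i\le2^{14d}$, the set $J(I)$ lies in a family $\cJ_\sigma$ that does not depend on $I$ and has size at most $2^{30d}$.

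Adding~(\ref{pred}), the failure probability in Markov's inequality, and~(\ref{family}) for $\cJ_\sigma$, we find that $I$ is narrow with probability at most $3\cdot2^{-7d}\le32^{-d}$.

\medskip\noindent{\it Proof of the claim.}
The transcript determines $U$ and the queries. An index can give a discovery only at its first occurrence in $\sigma$, so $\sigma$ and $J$ determine the order $j_1,\ldots,j_K$. The witness $x_i$ lies in $Q_{j_i}$ and in no $Q_{j_l}$ with $l>i$. Hence the number $i$ can be recovered from the item $x_i$.

Encode $I$ by two records. The first gives the positions of the $k$ items of $I\setminus F$ in the decreasing list of $R(I)\setminus F$. It is a $k$-subset of $[u]$. The second has one bit for each item of $I$, in decreasing order, that says whether the item is a witness.

To decode, scan $y=n,n-1,\ldots,1$. Suppose that we know which items above $y$ belong to each of $S(I)$, $I$ and $R(I)$. We have $y\in R(I)$ exactly when $y\in U$ and there is no witness $x_i>y$ with $y\in Q_{j_i}$. We can check this condition. If $y\notin R(I)$ then $y\notin I$, and if $y\in F$ then $y\in I$. Otherwise we know the position of $y$ in $R(I)\setminus F$, and the first record tells whether $y\in I$. If $y\in I$, the second record tells whether $y\in S(I)$. Thus the encoding is injective.\qed
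\end{proof}

Theorem~\ref{cells} is useful when $T$ exceeds a large multiple of $d$. Algorithms with few queries are handled by a direct simulation.

\begin{lemma}\label{few}
Let $1\le w\le d\le n/8$ and $0<\delta\le1/3$. If a $(d,w,\delta)$-distinguisher has cost $T\le d/100$, then $T=\Omega(d^2L/w^2)$.
\end{lemma}
\begin{proof}
We answer the queries by inspecting single items. If a query contains a defective that was already found, it is positive. Otherwise, inspect its uninspected items in increasing order until a defective is found or none is left. At most $T$ defectives are found in total. Stop and reject if an inspection is needed after more than $n/2$ items have been inspected.

Suppose that $t\le n/2$ items have been inspected and $k\le T$ of them were defective. Under $\mu_d$ and $\mu_{d+w}$, the next item is defective with conditional probabilities
$$p=\frac{d-k}{n-t}\ge\frac{0.99d}n\qquad\mbox{and}\qquad q=\frac{d+w-k}{n-t}\le\frac12,$$
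respectively. Under $\mu_d$, the expected sum of $p$ over all inspections is the expected number of defectives found, which is at most $T$. So the expected number of inspections is at most $n/99$, and the simulation stops early with probability at most $2/99$. Hence it accepts with probability at least $0.6$ under $\mu_d$, and at most $\delta$ under $\mu_{d+w}$.

Write $\kl$ for the binary Kullback--Leibler divergence in nats. Then
$$\kl(p\|q)\le\frac{(q-p)^2}{q(1-q)}\le2p\left(\frac w{d-k}\right)^2\le3p\,\frac{w^2}{d^2}.$$
The chain rule and data processing give $3Tw^2/d^2\ge\kl(0.6\|\delta)$. For $\delta\le1/3$, the right side is $\Omega(L)$.\qed
\end{proof}

\begin{theorem}\label{lower}
Let $1\le w\le d\le n/8$ and $0<\delta\le1/3$. The cost $T$ of every $(d,w,\delta)$-distinguisher satisfies
$$T\ge dB-50d\qquad\mbox{and}\qquad T=\Omega(dB).$$
The same bounds hold for the worst-case number of queries of a $(w,\delta)$-counter on $d$-sets.
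\end{theorem}
\begin{proof}
Put $u=2^{-38}n2^{-T/d}$. If $u<3d$, then $2^{T/d}\ge2^{-40}n/d$, and the first bound follows. Assume $u\ge3d$.

Apply Theorem~\ref{cells} for each seed of the algorithm. In the resulting partition, call a cell $[S,R]$ {\it useful} if the algorithm accepts on it, it is not exceptional in the sense of Lemma~\ref{ratio}, and $|R|>u$. Averaged over the seed and the partition, the useful cells have $\mu_d$-measure at least $2/3-1/20-1/32>0.58$. Each of them has
$$\Lambda\ge\frac dn\cdot\frac{2u}3\ge2^{-39}d2^{-T/d}.$$
The acceptance probability under $\mu_{d+w}$ is at most $\delta$. So Lemma~\ref{ratio} and $0.58\cdot0.88>1/2$ give
\begin{equation}\label{err}
\delta\ge\frac12\left(1+104\cdot2^{39}\cdot\frac wd\,2^{T/d}\right)^{-w}.
\end{equation}
Let $x=(2\delta)^{-1/w}$ and $a=2^{1/w}$. Since $\delta\le1/3$, we have $x>1$ and $a\le\min\{2,x^2\}$. Therefore
$$\delta^{-1/w}-1=a(x-1)+(a-1)\le2(x-1)+\min\{1,x^2-1\}\le5(x-1).$$
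With~(\ref{err}), this yields $2^{T/d}\ge\Phi/(520\cdot2^{39})\ge2^{-49}\Phi$. As also $2^{T/d}\ge1$, we get $2^{T/d}\ge2^{-50}(1+\Phi)$. This proves the first bound.

For the second bound, if $B\ge100$ then $T\ge dB/2$. If $B<100$ and $T>d/100$, then $T\ge dB/10^4$. If $T\le d/100$, use Lemma~\ref{few}. Bernoulli's inequality with exponent $d/w\ge1$ gives $1+\Phi\le e^{dL/w^2}$, so $d^2L/w^2=\Omega(dB)$.\qed
\end{proof}

The constant-factor bounds extend to the expected number of queries when $\delta\le1/4$. Suppose that a two-sided distinguisher asks at most $\bar T$ queries in expectation on each $d$-set. Make it reject rather than exceed $12\bar T$ queries. It still accepts each $d$-set with probability at least $3/4-1/12=2/3$, so $\bar T=\Omega(dB)$.

Next, let $\epsilon\le1/2$, $\delta\le1/4$ and $L/\epsilon^2\le d\le n/8$. An estimate that lies in $[|I|,(1+\epsilon)|I|]$ tells $d$ from $d+w$, where $w=\lfloor\epsilon d\rfloor+1\le2\epsilon d$. By the same truncation and Lemma~\ref{few}, computing such an estimate with error probability $\delta$ takes $\Omega(L/\epsilon^2)$ queries in expectation.

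\section{Upper Bound}

We now match the lower bound with an algorithm that does not know $d$.

\begin{theorem}\label{upper}
For every integer $w\ge1$ and every $0<\delta\le1/3$, there is a $(w,\delta)$-counter that asks at most
$$d\log(1+\Phi)+23d$$
queries on every set of $d\ge w$ defectives, for every $n$.
\end{theorem}

Give each item $y$ an independent uniform label $z(y)\in[0,1)$. For a power of two $M$, the {\it $M$-bins} are the sets $\{y:\lfloor Mz(y)\rfloor=a\}$ for $0\le a<M$. Each $M$-bin splits into two $2M$-bins. A bin is {\it occupied} if it contains a defective.

Put $\psi=(\delta^{-1/w}-1)/w$, so that $\Phi=d\psi$. For a power of two $D$, let $M(D)$ be the least power of two that is at least $2^{12}D(1+D\psi)$. Then $M(2D)/M(D)\in\{2,4\}$. Let $N_D$ be the number of occupied $M(D)$-bins, and let $D_0$ be the least power of two that is at least $w$.

The algorithm, shown in Figure~\ref{alg}, doubles $D$ until $N_D<D$. It keeps a list $\cL$ of occupied bins from one stage to the next, because starting afresh would increase the leading constant. It then corrects $N_D$ for collisions, using the increasing function
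$$f_M(x)=M\left(1-(1-1/M)^x\right).$$
Note that $f_M(d)$ is the expected number of occupied $M$-bins.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\underline{{\bf Count$(w,\delta)$}}
\begin{enumerate}
\item Set $D\gets D_0$ and $\cL\gets\emptyset$.
\item Replace each bin in $\cL$ by an occupied $M(D)$-bin inside it.
\item For each $D$-bin $G$, while $|\cL|<D$ and the query $G\setminus\bigcup\cL$ is positive:
find an occupied $M(D)$-bin inside $G$ that is not in $\cL$, and add it to $\cL$.
\item If $|\cL|=D$, double $D$ and go to step 2. Otherwise set $N\gets|\cL|$.
\item If $L\ge w/20$, output $\{N,\ldots,N+w-1\}$. Otherwise output the integers at distance less than $w/2$ from $f_{M(D)}^{-1}(N)$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{An algorithm that confines $|I|$ to at most $w$ consecutive integers.}
\label{alg}
\end{figure}

\begin{lemma}\label{cost}
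{\bf Count} stops at the first stage $D\ge D_0$ with $N_D<D$, and then $N=N_D$. It asks at most $d\log(1+\Phi)+23d$ queries if $d=|I|\ge w$.
\end{lemma}
\begin{proof}
Steps 2 and 3 search by halving: query one half of the current bin, and keep that half if the answer is positive and the other half otherwise. In step 3, the items of $\bigcup\cL$ are left out of these queries. Step 3 ends when $|\cL|=D$ or when every occupied $M(D)$-bin is listed. This proves the first statement.

The listed bins are disjoint and occupied, so there are at most $d$ additions to $\cL$ in total. A stage $D>D_0$ is reached only if $D/2\le d$. Also $D_0<2w$, so every stage has $D\le2d$ when $d\ge w$.

In stage $D$, step 2 asks at most two queries for each of at most $D/2$ bins, and at most $D$ of the loop queries in step 3 are negative. Over all stages these amount to at most $8d$ queries. Each addition to $\cL$ takes
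$$1+\log\frac{M(D)}D\le14+\log(1+D\psi)\le15+\log(1+\Phi)$$
further queries.\qed
\end{proof}

We now prove Theorem~\ref{upper}.

\begin{proof}
It remains to bound the error probability. Let $d=|I|\ge1$, since the output is always correct for $d=0$. Call a stage {\it early} if $D<d/2$. There are at most $d$ early stages. Only $D_0$ and stages with $D\le2d$ can be reached, so at most three other stages matter.

Fix a stage and write $M=M(D)$. Reveal the bins of the defectives one at a time. Exactly $d-N_D$ defectives land in a bin that is already occupied. While fewer than $D$ bins are occupied, this has conditional probability at most $D/M$ at each step. Hence, for every integer $x\ge1$,
\begin{equation}\label{coll}
\Pr[N_D<D\mbox{ and }d-N_D\ge x]\le\binom dx\left(\frac DM\right)^x.
\end{equation}

\noindent{\it Case 1: $L\ge w/20$.}
Here $\psi\ge\delta^{-1/w}/(21w)$. A wrong output at stage $D$ implies the event in~(\ref{coll}) with $x=\max\{w,d-D\}$. Since $d\le D+x$ and $x,D\ge w$, we have $\binom dx\le(2eD/w)^x$. So the event has probability at most
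$$\left(\frac{2eD}w\cdot\frac{21w\,\delta^{1/w}}{2^{12}D}\right)^x\le32^{-x}\delta.$$
Early stages have $x>d/2$. The total error is at most $(3/32+d\,32^{-d/2})\delta<\delta$.

\medskip\noindent{\it Case 2: $L<w/20$.}
If there is an early stage, then $d>w>L$. By~(\ref{coll}) with $x=\lceil d/2\rceil$ and $D/M\le2^{-12}$, the algorithm stops at an early stage with probability at most $d\,2^{-5d}\le\delta/2$.

Now let $D\ge d/2$. Let $\xi_t$ indicate that the $t$th defective lands in a new bin, and let $Y_t$ be the expectation of $N_D$ given the bins of the first $t$ defectives. Then
$$Y_t=M-(M-\xi_1-\cdots-\xi_t)(1-1/M)^{d-t},$$
so $Y_0=f_M(d)$ and $Y_t-Y_{t-1}=(1-1/M)^{d-t}(\xi_t-\E[\xi_t\mid\mbox{past}])$. These increments have absolute value at most $1$ and conditional variance at most $d/M$. Since $\psi\ge L/w^2$, the variances sum to at most $d^2/M\le2^{-10}w^2/L$. By Lemma~\ref{freedman} and $w<w^2/(20L)$,
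$$\Pr\left[|N_D-f_M(d)|\ge\frac w4\right]\le2\exp\left(-\frac{L/16}{2^{-9}+1/120}\right)\le2\delta^4.$$
For $x\le3D$ we have $f_M'(x)\ge(1-1/M)^{3D}>1/2$, and $d+w/2\le3D$. So $|N_D-f_M(d)|<w/4$ implies $f_M(d-w/2)<N_D<f_M(d+w/2)$, and then an output at this stage contains $d$. The total error is at most $\delta/2+6\delta^4<\delta$.\qed
\end{proof}

\begin{corollary}
Let $1\le w\le d\le n/8$ and $0<\delta\le1/3$. The least cost of a two-sided $(d,w,\delta)$-distinguisher is $dB\pm O(d)$, and it is $\Theta(dB)$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{lower}. The better of {\bf Count} and {\bf Find-Defectives} has cost $dB+O(d)$. This is $O(dB)$ if $\Phi\ge1$.

If $\Phi<1$, then $dB\ge d\Phi\ge d^2L/w^2$, and the standard sampling algorithm suffices. Put each item into a query independently with probability $1/(2d)$. The probabilities of a negative answer on $d$-sets and on $(d+w)$-sets differ by at least $w/(8d)$. By Hoeffding's inequality, $O(d^2L/w^2)$ independent queries tell them apart with error probability $\delta$.\qed
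\end{proof}

\newpage
\section{Appendix}

Here the defective set is random and the number of queries is fixed. The {\it advantage} of a guess for a bit is $2\Pr[\mbox{the guess is correct}]-1$.

\begin{theorem}\label{bayes}
Let $d\ge1$, $0\le T\le d\log d$ and $n\ge2^{43}d2^{T/d}$ be integers, and put $\lambda=d2^{-T/d}$. Let each item be defective independently with probability $p=d/n$. Among randomized adaptive algorithms that ask at most $T$ queries:
\begin{enumerate}
\item the least mean squared error in estimating $|I|$ is $\Theta(\lambda)$;
\item the largest probability of outputting $|I|$ is $\Theta(\lambda^{-1/2})$;
\item the largest advantage in guessing $|I|\bmod2$ is at least $e^{-O(\lambda)}$ and at most $4e^{-\Omega(\lambda)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=T/d$. We use the fact that $d$ is a median of $|I|$.

\medskip\noindent{\it No algorithm does better.}
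If $T<d$, allow $d$ queries instead, which changes $\lambda$ by a factor of at most $2$. So we may assume $r\ge1$ and $n\ge2^{42}d2^r$. Fix the seed and take the partition of Theorem~\ref{cells}. Call a cell $[S,R]$ {\it wide} if $|R\setminus S|\ge2^{-40}n2^{-r}$.

Condition on $|I|=j$, where $d(1-1/(2r))\le j\le4d$. Then $I\sim\mu_j$ and $T/j\le r+1$. Except with probability $32^{-j}$, the cell of $I$ has $|R|>2^{-39}n2^{-r}$. Since $|S|\le4d\le2^{-40}n2^{-r}$, it is then wide.

We have $\Pr[d\le|I|\le4d]\ge1/4$, so the cell is wide with probability at least $1/5$. By Chernoff's bounds and $r^2\le2^{r+1}$, it fails to be wide with probability at most
$$e^{-d/(8r^2)}+e^{-d}+32^{-d/2}\le3e^{-\lambda/16}.$$
Given the partition and the cell, the output is fixed, while $|I|-|S|$ is binomial with parameters $m=|R\setminus S|$ and $p$. In a wide cell, $mp\ge2^{-40}\lambda$. This binomial then has variance $\Omega(\lambda)$ and takes no value with probability more than $O(\lambda^{-1/2})$. The bias of its parity is $(1-2p)^m\le e^{-2mp}$. The three bounds follow by averaging over the cells and the seed.

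\medskip\noindent{\it The bounds are attained.}
Note that $\lambda\ge1$. By Chebyshev's inequality, an integer random variable with variance $O(\lambda)$ takes some value with probability $\Omega(\lambda^{-1/2})$. If $r<c_1+5$, then $\lambda=\Theta(d)$ and no query is needed: $|I|$ has variance at most $d$, and its parity has bias $(1-2p)^n\ge e^{-4d}$.

Otherwise, put $k=d(1+1/r)$ and $M=\lfloor d2^{r-c_1-1}\rfloor$, so that $16d\le M\le n$. Split the items into $M$ bins of size at most $b=\lceil n/M\rceil$. Then $pb\le2d/M\le1/8$. Run {\bf Find-Defectives} on the bins for at most $T$ queries. Let $H$ be the event that at most $k$ bins are occupied. Since
$$k\log(M/k)+c_1k\le d(1+1/r)(r-1)\le T,$$
the algorithm learns whether $H$ holds, and if so it learns the occupied bins.

Given the occupied bins, their numbers of defectives are independent. Each has the form $1+Y$, where $Y$ is stochastically dominated by a binomial with parameters $b$ and $p$; this is seen by conditioning on the first defective in the bin. Hence $\E[Y^2]\le2pb$ and $\Pr[Y\ne0]\le pb$. On $H$, the conditional variance of $|I|$ is therefore at most $2kpb=O(\lambda)$, and the conditional bias of its parity is at least $(1-2pb)^k=e^{-O(\lambda)}$. As $\Pr[H]\ge1/2$, parts 2 and 3 follow, with a random guess for the parity when $H$ fails.

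For part 1, output the conditional mean on $H$, and output $d$ otherwise. Since $d\ge2^r$, Chernoff's bound shows that $H$ fails with probability at most $e^{-d/(3r^2)}=O(4^{-r})$. Also $\E[(|I|-d)^4]\le4d^2$. By the Cauchy--Schwarz inequality, the failure of $H$ adds $O(d2^{-r})=O(\lambda)$ to the mean squared error.\qed
\end{proof}

\end{document}
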